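# A Generic Gap between Two Second Order Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cambini and Martein sharpened the second order necessary conditions based on tangent sets by projecting on the gradient before taking limits. We ask whether this gain survives a generic linear perturbation of the objective. For $n\ge3$ and $0<\alpha<\frac{2n-5}{2n-3}$ we construct an epigraph of class $C^{1,\alpha}$ in $\mathbb R^n$ on which it does. At the maximizer of almost every linear function bounded above on this set, the usual second order tangent set is empty in all nonzero critical directions, while the projected set is nonempty along a line. In $\mathbb R^3$ this covers $\alpha<1/3$. For $C^{1,\alpha}$ epigraphs in $\mathbb R^3$ with $\alpha>2/3$, on the contrary, we prove that after almost every linear perturbation of a $C^2$ objective the two conditions agree wherever the gradient is a nonzero proximal normal.

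**Key words.** Second order tangent sets, parabolic regularity, generic properties, point-line incidences.

## 1 Introduction

Second order necessary conditions on an arbitrary feasible set can be expressed through the tangent sets of Penot [10, 11] and of Cambini, Martein and Vlach [3]. Only the projections of these sets on the gradient of the objective enter the conditions. Cambini and Martein [2] obtained a stronger condition by projecting first and passing to the limit afterwards.

Their sets carry the same information as the second subderivative of the indicator function [12] and the directional curvature functional [4]. The agreement of the two procedures is studied under the name of parabolic regularity [9, 12], and it holds on second order regular sets [1].

The examples of disagreement known to us, including those of [2], concern a specially chosen gradient. For smooth and for semialgebraic problems, second order degeneracies disappear after almost every linear perturbation of the objective [6, 13]. It is therefore natural to ask whether the refinement of [2] can matter for more than a null set of objectives.

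In Section 3 we show that it can, in every dimension $n\ge3$ and with a single $C^{1,\alpha}$ constraint, provided that $\alpha<\frac{2n-5}{2n-3}$. In Section 4 we show that in $\mathbb R^3$, at proximal normals, this is impossible for $\alpha>2/3$; neither convexity nor semialgebraicity is assumed. The proof uses an incidence theorem of Cohen, Pohoata and Zakharov [5], which arose from Heilbronn's triangle problem. Thus in $\mathbb R^3$ the behaviour changes at an exponent in $[1/3,2/3]$, whose exact value we do not determine. Section 5 treats the plane and $C^{1,1}$ constraints, where the two conditions always agree.

## 2 Statement of the problem

We study the family of problems

$$P_v:\qquad \max\ f_v(\xi)=f(\xi)+v\cdot\xi,\qquad \xi\in S\subset\mathbb R^n,$$

where $f$ is of class $C^2$ and $v\in\mathbb R^n$. "Almost every" refers to Lebesgue measure, and $|Z|$ is the measure of a set $Z$. A function is of class $C^{1,\alpha}$ if its gradient is locally $\alpha$-Hölder. The letters $c,C$ denote positive constants which may change from line to line.

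Let $\xi\in S$ and $f'(\xi)\neq0$. Let $S'(\xi)$ be the Bouligand tangent cone. A direction $d\in S'(\xi)$ is *critical* if $f'(\xi)d=0$. Consider sequences $t_j\to0^+$ and $d_j\to d$ with $\xi+t_jd_j\in S$.

- $T_2''(S,\xi,d)$ is the set of limits of $2(d_j-d)/t_j$.
- $T_0''(S,\xi,d)$ is the set of limits of $(d_j-d)/s_j$, where $s_j\to0^+$ and $t_j/s_j\to0$.
- $P_2''$ and $P_0''$ are the orthogonal projections of these two sets on the line spanned by $f'(\xi)$.
- $T_2^*$ and $T_0^*$ are the sets of limits of the projections of the same two quotients.

The following conditions are necessary for $\xi$ to be a local maximizer of $f$. The first is from [3] and the second from [2].

**(A)** $f'(\xi)d\le0$ on $S'(\xi)$ and, for every critical $d\ne0$,
$$f'(\xi)w+d\cdot f''(\xi)d\le0\ \ (w\in P_2''),\qquad f'(\xi)w\le0\ \ (w\in P_0'').$$

**(B)** The same, with $T_2^*,T_0^*$ in place of $P_2'',P_0''$.

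Since $P_2''\subset T_2^*$ and $P_0''\subset T_0^*$, (B) implies (A).

Until Section 5 the feasible set is
$$S=\{(x,z)\in\mathbb R^{n-1}\times\mathbb R:\ z\ge\phi(x)\},\qquad \phi\in C^1(\mathbb R^{n-1}).$$
With $x$ we associate the boundary point $\xi=(x,\phi(x))$ and the normal $\nu=(\nabla\phi(x),-1)$. The first order condition says that $f'(\xi)=\lambda\nu$ with $\lambda>0$. The critical directions are then $d=(u,\nabla\phi(x)\cdot u)$, $u\in\mathbb R^{n-1}$. Put

$$\Delta(w)=\phi(x+w)-\phi(x)-\nabla\phi(x)\cdot w,$$
$$\kappa''(u)=\liminf_{t\to0^+}\frac{2\Delta(tu)}{t^2},\qquad \kappa^*(u)=\liminf_{t\to0^+,\ \bar u\to u}\frac{2\Delta(t\bar u)}{t^2}.$$

**Definition 1**

The point $x$ is *proximal* if $\Delta(w)\ge-C|w|^2$ for small $w$. It is a *gap point* of $\phi$ if it is proximal and some $C^2$ objective with gradient $\nu$ at $\xi$ satisfies (A) but not (B).

By Taylor's formula, a local maximizer on the boundary with nonzero gradient is proximal.

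**Lemma 1**

If $f'(\xi)=\lambda\nu$ with $\lambda>0$, and $d=(u,\nabla\phi(x)\cdot u)$, then
$$\nu\cdot P_2''=\{r\in\mathbb R: r\le-\kappa''(u)\},\qquad \nu\cdot T_2^*=\{r\in\mathbb R:r\le-\kappa^*(u)\}.$$
A proximal point is a gap point if and only if some quadratic form $Q$ satisfies $Q\le\kappa''$ but not $Q\le\kappa^*$.

*Proof.* A feasible point $\xi_j=(x+t_ju_j,z_j)$ satisfies $\nu\cdot(\xi_j-\xi)\le-\Delta(t_ju_j)$. In the definition of $T_2''$ we have $u_j=u+O(t_j)$, so that $\Delta(t_ju_j)=\Delta(t_ju)+o(t_j^2)$. This gives both inclusions from left to right.

For the converse, choose sequences realizing the lower limit, with $u_j=u$ in the first case, and set
$$z_j=\phi(x)+t_j\nabla\phi(x)\cdot u_j+\max\{\Delta(t_ju_j),-rt_j^2/2\}.$$

At a proximal point $\nu\cdot(d_j-d)\le Ct_j$, so the inequalities on $P_0''$ and $T_0^*$ always hold. Hence (A) and (B) mean $Q\le\kappa''$ and $Q\le\kappa^*$, respectively, for $Q(u)=d\cdot f''(\xi)d/\lambda$. Every quadratic form arises in this way. ♦

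For a nonempty closed set $E$, let $\rho_E$ be the regularized distance [14, Ch. VI]. It is comparable to $\operatorname{dist}(\cdot,E)$ and smooth off $E$, with $|\nabla\rho_E|\le C$ and $|\nabla^2\rho_E|\le C/\rho_E$. Hence $\rho_E^{1+\alpha}$ is of class $C^{1,\alpha}$.

**Example 1**

The following variant of [2, Example 3] gives a gap point in $\mathbb R^3$ for every $0<\alpha<1$. Take $1<\gamma<2/(1+\alpha)$, $E=\{(s,|s|^\gamma):s\in\mathbb R\}$ and $\phi=x_1^2/2+\rho_E^{1+\alpha}$.

For $u\neq0$ and small $t>0$ we have $\operatorname{dist}(tu,E)\ge ct^\gamma$, so that $\kappa''(u)=+\infty$ at the origin. Moving along $E$ gives $\kappa^*(e_1)=1$. Lemma 1 applies with $Q(u)=2u_1^2$.

To treat all linear objectives at once we use conjugate functions. Let $\psi\in C^1$ be superlinear, that is, $\psi(x)/|x|\to+\infty$ as $|x|\to\infty$. Put
$$h(p)=\max_x\,[p\cdot x-\psi(x)],$$
and let $g\le\psi$ be the conjugate of $h$.

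Call $p$ *regular* if $h$ is differentiable at $p$ and its subgradients at $p+z$ equal $\nabla h(p)+Hz+o(|z|)$, for a symmetric matrix $H=H(p)\ge0$. By Alexandrov's theorem almost every $p$ is regular, and $H$ is the density of the absolutely continuous part of the measure $D^2h$ (see [12, Ch. 13] and [15, Ch. 6]).

For regular $p$, the point $x=\nabla h(p)$ is the only maximizer in the definition of $h(p)$. It satisfies $\nabla\psi(x)=p$ and $\psi(x)=g(x)$. Set
$$D_p(z)=h(p+z)-h(p)-x\cdot z=\tfrac12z\cdot Hz+o(|z|^2),$$
$$\Gamma_p(w)=g(x+w)-g(x)-p\cdot w=\sup_z\,[w\cdot z-D_p(z)].$$
If $\Delta_p$ denotes the function $\Delta$ of $\psi$ at $x$, then $0\le\Gamma_p\le\Delta_p$.

**Lemma 2**

Let $p$ be regular. For the function $\psi$ at $x=\nabla h(p)$ we have $\kappa^*(Hq)=q\cdot Hq$ for all $q$, and $\kappa^*=+\infty$ outside the range of $H$.

*Proof.* Taking $z=tq$ in the formula for $\Gamma_p$ gives $\kappa^*(u)\ge\sup_q(2u\cdot q-q\cdot Hq)$. This proves the lower bounds.

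A maximizer $x_t$ for the slope $p+tq$ belongs to $\partial h(p+tq)$, so $x_t=x+tHq+o(t)$. Therefore
$$\Delta_p(x_t-x)=tq\cdot(x_t-x)-D_p(tq)=\tfrac12t^2q\cdot Hq+o(t^2),$$
which proves the upper bound. ♦

We shall also use a standard fact. If a map has an invertible derivative, relative to a measurable set, at each point of that set, then the set is a countable union of measurable pieces on which the map is bi-Lipschitz.

## 3 A gap for almost every linear objective

**Theorem 1**

Let $n\ge3$ and $0<\alpha<\frac{2n-5}{2n-3}$. There is a superlinear $\phi\in C^{1,\alpha}(\mathbb R^{n-1})$ with the following property. For almost every $v$ with $v_n<0$, the function $v\cdot\xi$ has a unique maximizer $\xi=(x,\phi(x))$ on $S$, and for every critical direction $d=(u,\nabla\phi(x)\cdot u)\neq0$:

i) $T_2''(S,\xi,d)=P_2''(S,\xi,d)=\varnothing$;

ii) $\nu\cdot T_2^*(S,\xi,d)=(-\infty,-u_1^2]$ if $u\in\mathbb Re_1$, and $T_2^*(S,\xi,d)=\varnothing$ otherwise.

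In particular $x$ is a gap point.

All other nonzero linear functions are unbounded above on $S$.

Graphs which fail to follow parabolas on a set of positive measure are known; see Kohn [8]. Here such behaviour must occur at maximizers, and for almost all normals. For this reason we construct the conjugate function first.

Let $k=n-2$, and write $p=(a,b)$ and $x=(x_1,y)$ in $\mathbb R\times\mathbb R^k$. The assumption on $\alpha$ allows us to choose $\gamma$ with
$$1+\frac1{2k}<\gamma<\frac2{1+\alpha}.$$
Put $\sigma=1-\frac1{2k}$ and $\theta=\gamma-1-\frac1{2k}>0$. Then
$$\gamma+\sigma=2+\theta,\qquad \gamma-\sigma=\tfrac1k+\theta,\qquad \sigma>2-\gamma>\alpha\gamma. \tag{1}$$

Fix $R$ with $R^{k\theta}\ge133$. For $j\ge0$ let $i(j)\in\{1,\dots,k\}$ be congruent to $j$ modulo $k$, and set
$$t_j=R^{-j},\quad \beta_j=t_j^\sigma,\quad\delta_j=t_j^\gamma,\quad B_j(p)=\frac{b_{i(j)}}{\beta_j},\quad A_j(p)=\frac a{t_j}+B_j(p).$$
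The function $F(s)=\int_0^s\lfloor r\rfloor\,dr$ is convex, nonnegative and piecewise affine, and $|F(s)-s^2/2|\le|s|$. Define
$$h(p)=\frac{a^2}2+\sum_{j\ge0}\delta_j\beta_j\,\big[F(A_j(p))+(8R-1)F(B_j(p))\big].$$

On bounded sets, the $j$-th term and its Lipschitz constant are $O(\delta_j\beta_j/t_j^2)=O(t_j^\theta)$. So $h$ is finite and convex. The term $a^2/2$ and the first $k$ terms of the series make it superlinear.

Let $\Omega$ be the set, of full measure, on which no $A_j$ and no $B_j$ is an integer. On $\Omega$ the function $h$ is differentiable, and $\nabla h=(x_1,y)$ with
$$x_1=a+\sum_j\frac{\delta_j\beta_j}{t_j}\lfloor A_j\rfloor,\qquad y_i=\sum_{i(j)=i}\delta_j\big(\lfloor A_j\rfloor+(8R-1)\lfloor B_j\rfloor\big).$$
The next lemma shows that $y$ locally determines $x_1$.

**Lemma 3**

Let $p,\bar p\in\Omega$ with $|\bar p-p|\le1$, and let $(x_1,y)$, $(\bar x_1,\bar y)$ be the gradients of $h$ at these points. Then $|\bar x_1-x_1|^\gamma\le C|\bar y-y|$.

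*Proof.* Assume $p\ne\bar p$, and define the integers
$$s_j=\lfloor B_j(\bar p)\rfloor-\lfloor B_j(p)\rfloor,\qquad r_j=\lfloor A_j(\bar p)\rfloor-\lfloor A_j(p)\rfloor-s_j.$$
They satisfy
$$\Big|\frac{\bar a-a}{t_j}-r_j\Big|<2,\qquad \Big|\frac{\bar b_{i(j)}-b_{i(j)}}{\beta_j}-s_j\Big|<1, \tag{2}$$
and $\bar y_i-y_i=\sum_{i(j)=i}\delta_j(r_j+8Rs_j)$.

Let $l$ be the first index with $(r_l,s_l)\ne(0,0)$. Use (2) at the $k$ indices preceding $l$, and $|\bar p-p|\le1$ when these indices do not exist. We obtain
$$|\bar a-a|\le2Rt_l,\qquad|\bar b-b|\le C\beta_l. \tag{3}$$
Thus $|r_l|\le4R$. With $Z=|r_l|+8R|s_l|\ge1$, it follows that $|r_l+8Rs_l|\ge Z/3$.

For $j=l+mk$ with $m\ge1$, inequalities (2) at $l$ and at $j$ give
$$|r_j|\le(|r_l|+4)R^{mk}\le5ZR^{mk},$$
$$8R|s_j|\le8R(|s_l|+2)R^{mk\sigma}\le17ZR^{1+mk\sigma}.$$
Since $\delta_j=\delta_lR^{-mk\gamma}$, we get from (1) that $\delta_j|r_j+8Rs_j|\le22Z\delta_lR^{-mk\theta}$. The sum of these terms over $m\ge1$ is at most $Z\delta_l/6$. Looking at the coordinate $i(l)$, we conclude that
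$$|\bar y-y|\ge\delta_l/6=t_l^\gamma/6.$$

On the other hand, (2), (3) and $\sigma<1$ give $|r_j+s_j|\le Ct_l/t_j$ for $j\ge l$. Hence
$$|\bar x_1-x_1|\le Ct_l\Big(1+\sum_jt_j^\theta\Big)\le Ct_l.$$
The last two displays prove the lemma. ♦

*Proof of Theorem 1.* Let $g$ be the conjugate of $h$. It is finite and superlinear. We first show that $g\in C^{1,\alpha}$.

Let $x\in\partial h(p)$ and $\bar x\in\partial h(\bar p)$. All the summands of $h$ are convex. Keeping only $a^2/2$ and the summand containing $F(B_j)$, we find
$$(\bar x-x)\cdot(\bar p-p)\ge|\bar a-a|^2+\delta_j|\bar b_i-b_i|$$
whenever $i=i(j)$ and $|\bar b_i-b_i|\ge2\beta_j$. Without its last term, the inequality always holds.

Suppose $|\bar p-p|\le1$. If $\bar b\ne b$, choose $i$ maximizing $|\bar b_i-b_i|$ and the first admissible $j$. In all cases we obtain $|\bar x-x|\ge c_0|\bar p-p|^{\gamma/\sigma}$ for a constant $c_0>0$. By monotonicity along segments, $|\bar x-x|\ge c_0$ when $|\bar p-p|\ge1$. So $g$ is differentiable, and its gradient is locally Hölder with exponent $\sigma/\gamma>\alpha$.

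Let $E$ be the closure of $\nabla h(\Omega)$. The inequality of Lemma 3 now holds for any two points of $E$ at distance less than $c_0$. Let $x\in E$ and let $|t|$ be small. If $\bar x\in E$ lies within $|t|/2$ of $x+te_1$, then $|\bar x_1-x_1|\ge|t|/2$, and so $|\bar y-y|\ge c|t|^\gamma$. Therefore
$$\operatorname{dist}(x+te_1,E)\ge c|t|^\gamma. \tag{4}$$

Define
$$\phi=g+\rho_E^{1+\alpha}.$$
This function is superlinear and of class $C^{1,\alpha}$. Since $\phi\ge g$ with equality on $E$, its conjugate is at most $h$ and equals $h$ on $\Omega$. By continuity it equals $h$ everywhere.

The distributional Hessian of the series defining $h$ is a measure carried by countably many hyperplanes. Hence almost every $p\in\Omega$ is regular with $H(p)=\operatorname{diag}(1,0,\dots,0)$. For such $p$ and $\lambda>0$, the linear function with gradient $\lambda(p,-1)$ has a unique maximizer on $S$, lying over $x=\nabla h(p)\in E$.

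Lemmas 1 and 2 give ii), and also $\kappa''(u)\ge\kappa^*(u)=+\infty$ for $u\notin\mathbb Re_1$. By (4) and the convexity of $g$,
$$\Delta(te_1)\ge c|t|^{\gamma(1+\alpha)}.$$
Since $\gamma(1+\alpha)<2$, we also have $\kappa''(\pm e_1)=+\infty$. This proves i). The form $Q(u)=2u_1^2$ shows that $x$ is a gap point. ♦

The gap also changes the outcome of the two tests for a fixed quadratic objective.

**Corollary 1**

Let $S$ be the set constructed above and $f(\xi)=\xi_1^2$. For every $v$ in a set of positive measure, problem $P_v$ has a proximal boundary point which satisfies (A), violates (B), and hence is not a local maximizer.

*Proof.* Take $p=(a,b)$ and $x=\nabla h(p)$ as at the end of the last proof. For $0<\lambda<2$ put
$$v=(\lambda a-2x_1,\ \lambda b,\ -\lambda).$$
Then $f_v'(\xi)=\lambda\nu$, and the form in the proof of Lemma 1 is $Q(u)=2u_1^2/\lambda$. We have $Q\le\kappa''$ and $Q(e_1)>1=\kappa^*(e_1)$.

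The map $(a,b,\lambda)\mapsto v$ has Jacobian determinant $(2-\lambda)\lambda^k\ne0$ at these points, so its image has positive measure. ♦

## 4 Generic agreement in dimension three

**Theorem 2**

Let $n=3$, let $\phi\in C^{1,\alpha}(\mathbb R^2)$ with $2/3<\alpha\le1$, and let $f\in C^2(\mathbb R^3)$. For almost every $v$ there is no gap point at which $f_v'(\xi)$ is a nonnegative multiple of $\nu$. For such $v$:

i) no local maximizer of $P_v$ on the boundary of $S$ is a gap point;

ii) conditions (A) and (B) for $f_v$ are equivalent at every proximal point with $f_v'(\xi)\ne0$.

In Theorem 1 the tangent lines stay away from the set of maximizers. The following result limits the extent to which this can happen.

**Theorem 3** (Cohen, Pohoata and Zakharov [5])

For every $\theta>0$ there is a constant $C_\theta$ with the following property. Let $0<\delta<1$, let $x^1,\dots,x^N\in[0,1]^2$, and let $\ell^i$ be a line through $x^i$. If $\operatorname{dist}(x^j,\ell^i)\ge\delta$ whenever $i\ne j$, then $N\le C_\theta\,\delta^{-3/2-\theta}$.

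In the next two lemmas $\psi\in C^1(\mathbb R^2)$ is superlinear and satisfies, for some $0<\alpha\le1$,
$$\psi(x+w)\le\psi(x)+\nabla\psi(x)\cdot w+C_0|w|^{1+\alpha}\qquad(x\in\mathbb R^2,\ |w|\le1). \tag{5}$$
We use the notation introduced before Lemma 2.

The first lemma controls the convex envelope $g$ along tangent lines. Its geometric part adapts the Macbeath regions and the cap covering argument of Ewald, Larman and Rogers [7].

**Lemma 4**

For each $q\in\mathbb R^2$, the function $p\mapsto t^{-2}\Gamma_p(tH(p)q)$ converges locally in measure to $\frac12q\cdot H(p)q$ as $t\to0^+$.

*Proof.* The choice $z=tq$ in the formula for $\Gamma_p$ gives the lower bound at every regular point. We prove the upper bound. For $\tau>0$ let
$$K(p)=\{z:D_p(z)\le\tau\},\qquad M(p)=\{z:h(p+z)+h(p-z)-2h(p)\le\tau\}.$$
We use $K(p)$ only for regular $p$, and then $M(p)\subset K(p)$. Both sets are convex, and $M(p)$ is symmetric.

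By (5), $D_p(z)\ge c|z|^{1+1/\alpha}$ for $|z|\le1$. So the diameters of these sets tend to zero uniformly with $\tau$. Fix concentric discs $U\Subset U_1\Subset U_2$, and let $\tau$ be small.

*Step 1: averaging.* If $p$ is regular and $w\in\frac12M(p)$, then
$$\tfrac14M(p)\subset M(p+w)\subset3M(p). \tag{6}$$
Indeed, for $z\in\frac12M(p)$ we have $D_p(w\pm z)\le\tau$. The second difference at $p+w$ is then at most $2\tau$, and $z/2\in M(p+w)$.

Conversely, if $z\in M(p+w)$, then $D_p(w+z)+D_p(w-z)\le2\tau$. Write $\pm\frac23z=\frac23(w\pm z)+\frac13(-2w)$. Convexity gives $D_p(\frac23z)+D_p(-\frac23z)\le2\tau$, so $z/3\in M(p)$.

By (6) and Fubini's theorem, every nonnegative Radon measure $\mu$ and every measurable $Z\subset U$ satisfy
$$\int_{U_1}\frac{\mu(p+\frac12M(p))}{|M(p)|}\,dp\le C\mu(U_2),\qquad |Z|\le C\int_{U_1}\frac{|Z\cap(p+\frac16M(p))|}{|M(p)|}\,dp. \tag{7}$$
For the first inequality, note that $\bar p\in p+\frac12M(p)$ implies $p\in\bar p+2M(\bar p)$. For the second, note that $p\in\bar p+\frac1{24}M(\bar p)$ implies $\bar p\in p+\frac16M(p)$. In both cases $|M(p)|$ and $|M(\bar p)|$ are comparable.

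*Step 2: most sets $K(p)$ are comparable to $M(p)$.* We claim that, for $0<\eta<1$,
$$\big|\{p\in U:K(p)\not\subset162\,\eta^{-1}M(p)\}\big|\le C\eta, \tag{8}$$
with $C$ independent of $\eta$ and $\tau$.

Call a regular point $o\in p+K(p)$ a *centre* for $p$ if the set $V=p+K(p)-o$ satisfies $-V\subset8V$. A planar convex body $K_0$ with centroid $0$ satisfies $-K_0\subset2K_0$. For $o\in\frac12K_0$ it follows that $\frac12K_0\subset K_0-o\subset2K_0$. Hence the centres for $p$ have measure at least $|K(p)|/4$.

Let $o$ be a centre. The convex function $D_p(\cdot-p)$ takes values in $[0,\tau]$ on $o+V$, and $\pm V/8\subset V$. Therefore
$$V\subset W(o):=\{z\in16M(o):D_o(z)\le9\tau\}.$$
The same function is at most $3\tau$ on $o+M(o)$. Thus $o-p+M(o)\subset3K(p)$, and $|M(o)|\le9|K(p)|$.

Suppose that $p-o\in(1-\eta)W(o)$. For $z\in K(p)$ we have $\pm z\in V-V\subset9W(o)$, and so $p-o\pm\eta z/9\in W(o)$. The second difference at $p$ with step $\eta z/9$ is then at most $18\tau$. This gives $\eta z/162\in M(p)$.

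Consequently, if $p$ belongs to the set in (8), then $p-o\in W(o)\setminus(1-\eta)W(o)$ for every centre $o$. This shell has area at most $512\eta|M(o)|$. Integrating $4/|K(p)|\le36/|M(o)|$ over all such pairs $(p,o)$ proves (8).

*Step 3: a compactness statement.* Let $h_j$ be convex functions from the open unit disc to $[0,1]$, with Alexandrov Hessians $H_j$, and let $|q_j|\le1/4$. Assume that the measures $q_j\cdot D^2h_j\,q_j$ converge in total variation to a constant multiple of Lebesgue measure. We claim that
$$\nabla h_j(z+q_j)-\nabla h_j(z)-H_j(z)q_j\to0\quad\text{in measure on }\{|z|<\tfrac12\}. \tag{9}$$

It suffices to argue along subsequences. The measures $D^2h_j$ have locally uniformly bounded mass, so (9) holds in $L^1$ if $q_j\to0$. Otherwise we may assume, after rotations, that $q_j=\lambda_je_1$ with $\lambda_j\to\lambda>0$, and that $h_j\to h_\infty$ locally uniformly.

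Then $\partial_{11}h_\infty$ is constant, so $\nabla h_\infty$ is affine on almost every horizontal line. The expression in (9) vanishes almost everywhere for $h_\infty$, and we may replace $h_j$ by $w_j=h_j-h_\infty$. We know that $w_j\to0$ in $W^{1,1}_{\rm loc}$ and that $\partial_{11}w_j\to0$ in total variation. It remains to show that the density $(\partial_{12}w_j)^{\rm ac}$ tends to zero in measure.

For smooth compactly supported $w$, the Calderón–Zygmund weak type inequality [14, Ch. II–III] gives
$$s\,|\{|\partial_{12}w|>s\}|\le C(\|\partial_{11}w\|_1+\|\partial_{22}w\|_1).$$
Apply it to $w(rz_1,z_2/r)$ and optimize in $r$. By mollification, the resulting estimate
$$s\,|\{|(\partial_{12}w)^{\rm ac}|>s\}|\le C\big(\|\partial_{11}w\|\,\|\partial_{22}w\|\big)^{1/2}$$
holds, with total variation norms, for compactly supported $w$ whose Hessian is a measure. Applying it to $w_j$ multiplied by a fixed cutoff proves (9).

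*Step 4: conclusion.* Fix $0<\eta<1$. Choose $\Lambda\ge1$ such that $q\cdot Hq\le\Lambda-1$ outside a subset of $U_1$ of measure at most $\eta$. Put $\tau=400\Lambda t^2$ and, for almost every $p$,
$$e_t(p)=\nabla h(p+tq)-\nabla h(p)-tH(p)q.$$

Let $\mu=q\cdot D^2h\,q$, and let $\mathcal L$ be Lebesgue measure. Then
$$\omega_t(p):=\frac{|\mu-(q\cdot H(p)q)\mathcal L|\,(p+\frac12M(p))}{|M(p)|}\to0\quad\text{in measure on }U_1.$$
To see this, split $\mu$ on $U_2$ into a uniformly continuous density, a measure carried by a compact null set, and a remainder of arbitrarily small total variation. The first two parts are handled by the shrinking of $M(p)$, and the remainder by (7).

From any sequence $t\to0$ extract a subsequence along which $\omega_t\to0$ almost everywhere. At a regular point with $q\cdot Hq\le\Lambda-1$ we have $20tq\in M(p)$ for small $t$. John's theorem gives a linear map $A$ with $A\mathbb B\subset\frac12M(p)\subset\sqrt2A\mathbb B$, where $\mathbb B$ is the closed unit disc.

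For almost every such $p$, Step 3 applies to the functions $D_p(Az)/\tau$ and the vectors $A^{-1}tq$. The expression in (9) is then $A^{\mathsf T}e_t(p+Az)/\tau$. For $\varepsilon'>0$ let
$$Z_t=\Big\{p\in U:\ \sup_{z\in M(p)}|e_t(p)\cdot z|>\varepsilon'\tau\Big\}.$$
By (6) and (9), $|Z_t\cap(p+\frac16M(p))|/|M(p)|\to0$ at these points. Thus (7) and dominated convergence give $\limsup_{t\to0}|Z_t|\le C\eta$, for every $\varepsilon'>0$.

Given $\varepsilon>0$, choose $\varepsilon'$ so that $162\eta^{-1}\cdot400\Lambda\,\varepsilon'\le\varepsilon$. Every $z$ belongs to $\max\{1,D_p(z)/\tau\}\,K(p)$. So, outside $Z_t$ and the set in (8),
$$|e_t(p)\cdot z|\le\varepsilon\,(t^2+D_p(z))\qquad\text{for all }z.$$
Convexity gives $D_p(z)\ge D_p(tq)+(tHq+e_t)\cdot(z-tq)$, and $e_t=o(t)$ at regular points. Hence
$$tHq\cdot z-(1+\varepsilon)D_p(z)\le t^2\big(\tfrac12q\cdot Hq+\varepsilon+o(1)\big),$$
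where $o(1)$ does not depend on $z$. With $s=t/(1+\varepsilon)$ this says
$$s^{-2}\Gamma_p(sHq)\le(1+\varepsilon)\big(\tfrac12q\cdot Hq+\varepsilon+o(1)\big).$$
Since $\varepsilon$ and $\eta$ are arbitrary, the lemma follows. ♦

**Lemma 5**

If (5) holds with $\alpha>2/3$, then for almost every $p$ the point $\nabla h(p)$ is not a gap point of $\psi$.

*Proof.* We distinguish three cases according to the rank of $H(p)$.

*Rank zero.* By Lemma 2, $\kappa^*(u)=+\infty$ for all $u\ne0$, and there is no gap.

*Rank two.* Let $E$ be the closed set $\{\psi=g\}$. A closed subset of a line has at most countably many points isolated on one side. By Fubini's theorem, almost every $x\in E$ is therefore a limit of points $x+tu\in E$, $t\to0^+$, for every rational vector $u$.

Within the set where $H$ is invertible, the preimage of a null set under $\nabla h$ is null. So we may assume that $x=\nabla h(p)$ has the property just stated. Conjugating the expansion of $D_p$ gives $\Gamma_p(w)=\frac12w\cdot H^{-1}w+o(|w|^2)$. Hence $\kappa''(u)\le u\cdot H^{-1}u=\kappa^*(u)$ for rational $u$. By continuity, every quadratic form below $\kappa''$ is below $\kappa^*$.

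*Rank one.* Suppose that the assertion fails. After exchanging coordinates if necessary, we may restrict attention to points with $H_{11}>0$. Put
$$u=u(p)=He_1/H_{11}=(1,s(p)),\qquad k(p)=1/H_{11}=\kappa^*(\pm u).$$
Quadratic forms are even, so at a gap point both $\kappa''(u)$ and $\kappa''(-u)$ exceed $k(p)$.

We can thus find $\varepsilon,t_0>0$ and a bounded measurable set $G$ of positive measure such that
$$\Delta_p(tu)\ge\big(\tfrac12k(p)+2\varepsilon\big)t^2\qquad(p\in G,\ |t|\le t_0). \tag{10}$$
We may also require that $s$, $k$ and $1/k$ be bounded on $G$, and that $\nabla h(G)$ lie in a translate of $[0,1]^2$.

Call an integer $j\ge0$ *good for $p$* if $2^{-j}\le t_0$ and
$$\Gamma_p(tu)\le\big(\tfrac12k(p)+\varepsilon\big)t^2\qquad(2^{-j-1}\le|t|\le2^{-j}). \tag{11}$$
The function $\Gamma_p$ is nondecreasing on each ray from the origin. Applying Lemma 4 to a sufficiently fine finite set of multiples of $\pm e_1$, we get
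$$|\{p\in G:j\text{ is not good for }p\}|\to0\qquad(j\to\infty). \tag{12}$$

For a large integer $J$, put $T=2^{-J}$ and define $\delta$ by $C_0\delta^{1+\alpha}=\varepsilon T^2/32$. For $p,\bar p\in G$, say that $p$ *hits* $\bar p$ if $x=\nabla h(p)$ and $\bar x=\nabla h(\bar p)$ satisfy
$$\bar x-x=t\,u(p)+re_2,\qquad|r|\le\delta.$$
Here $t=\bar x_1-x_1$, so $|t|\le1$. The hit is *short* if $|t|\le T/4$ and *long* otherwise.

*(a) A long hit cannot occur at a good scale.* Since $\psi(\bar x)=g(\bar x)$ and $\bar p\in\partial g(\bar x)$, inequality (5) gives
$$\Delta_p(tu)-\Gamma_p(tu)=(\psi-g)(\bar x-re_2)\le C_0\delta^{1+\alpha}<\varepsilon t^2.$$
This is incompatible with (10) and (11).

*(b) Short hits are rare.* Assume that $J$ is good for $p$. By (11), (5) and convexity, $0\le\Gamma_p\le CT^2$ on the convex hull of the four points $\pm Tu$, $\pm4\delta e_2$.

For a short hit, this hull contains $\bar x-x\pm\frac T4u$ and $\bar x-x\pm\delta e_2$. Since $\bar p-p\in\partial\Gamma_p(\bar x-x)$, we obtain
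$$|(\bar p-p)\cdot u|\le CT,\qquad|(\bar p-p)\cdot e_2|\le CT^2/\delta.$$
Thus the points $\bar p$ receiving a short hit from $p$ have measure at most
$$CT^3/\delta\le C\delta^{(1+3\alpha)/2}. \tag{13}$$

*(c) Removal of the other scales.* Fix $\theta>0$. We claim that, for large $J$, there is a set $G'\subset G$ with $|G'|\ge\delta^\theta$, on which $J$ is good and within which no long hit occurs.

Let $\eta>0$ be small. By (12) and Markov's inequality, for large $J$ at least half of $G$ consists of points for which $J$ is good and at most $\eta J$ of the indices $0,\dots,J+1$ are not good. There are at most $2^{\eta'J}$ possible sets of such indices, where $\eta'\to0$ with $\eta$. So one set $\mathcal B$ is shared by points of total measure at least $2^{-\eta'J}|G|/2$.

For each $j\in\mathcal B$ in turn, keep only the points for which $\lfloor2^{j+1}x_1\rfloor$ lies in the residue class modulo $3$ of largest measure. For any two remaining points, $|\bar x_1-x_1|$ is either less than $2^{-j-1}$ or greater than $2^{-j}$. By (a), no long hit remains.

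The remaining measure is at least $3^{-\eta J}2^{-\eta'J}|G|/2$. This exceeds $\delta^\theta$ if $\eta$ is small enough and $J$ is large.

*(d) The contradiction.* Choose independently and uniformly
$$N=\big\lfloor\delta^{-(1+3\alpha)/2+2\theta}\big\rfloor$$
points of $G'$. By (13), the expected number of ordered pairs of distinct indices giving a hit is at most $CN\delta^\theta\le N/2$. Deleting one point from each such pair, we find at least $N/2$ points $p^i$, none of which hits another.

Put $x^i=\nabla h(p^i)$ and $\ell^i=x^i+\mathbb Ru(p^i)$. Since the slopes are bounded, $\operatorname{dist}(x^j,\ell^i)\ge c\delta$ for $i\ne j$. Theorem 3 gives
$$\delta^{-(1+3\alpha)/2+2\theta}\le C\delta^{-3/2-\theta}.$$
As $\alpha>2/3$, this is false for small $\theta$ and large $J$. ♦

*Proof of Theorem 2.* For positive integers $i,m$, let $\chi_i$ be a smooth compactly supported function equal to $1$ on $\{|x|\le i\}$. Then
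$$\psi=\chi_i\phi+m|x|^2$$
is superlinear and satisfies (5). Adding $m|x|^2$ adds the same quadratic form to $\kappa''$ and $\kappa^*$. So $\psi$ and $\phi$ have the same gap points in $\{|x|<i\}$.

Let $W$ be the set of those gap points for which
$$\psi(x+w)\ge\psi(x)+\nabla\psi(x)\cdot w+|w|^2\qquad\text{for all }w.$$
Since gap points are proximal, the countably many sets $W$ cover all of them.

By Lemma 5, $\nabla\psi(W)$ is a null set. Adding the last inequality at two points of $W$ shows that $x\in W$ is a Lipschitz function of $p=\nabla\psi(x)$. The same is then true of $\xi$ and of $\nu=(p-2mx,-1)$.

The exceptional parameters $v=\lambda\nu-f'(\xi)$, with $x\in W$ and $\lambda\ge0$, therefore form a locally Lipschitz image of the null set $\nabla\psi(W)\times[0,\infty)\subset\mathbb R^3$. This proves the first assertion. Statements i) and ii) follow from it and from the first order condition. ♦

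Example 1 shows that, for $\alpha<1$, "almost every" cannot be replaced by "every".

## 5 Particular cases

Two elementary observations delimit the range of Theorem 1.

**Theorem 4**

The equality $P_2''=T_2^*$ holds in every nonzero critical direction in each of the following cases:

i) $S$ is an arbitrary subset of $\mathbb R^2$ and $f'(\xi)\ne0$;

ii) $S$ is the epigraph of a $C^{1,1}$ function, in any dimension, and $f'(\xi)$ is a positive multiple of $\nu$.

In both cases (A) and (B) are equivalent.

*Proof.* i) Multiply $t_j$ by a factor tending to $1$, keeping the feasible points fixed, so that $d_j-d$ becomes orthogonal to $d$. This does not change the limits of the projected quotients. In the plane $d_j-d$ now equals its own projection. Hence $T_2^*=P_2''$ and $T_0^*=P_0''$.

ii) Every point is proximal, and $|\Delta(t\bar u)-\Delta(tu)|\le Ct^2|\bar u-u|$ for $\bar u$ near $u$. Thus $\kappa''=\kappa^*$, and Lemma 1 applies. ♦

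So three is the least dimension in which a gap can occur. Moreover, $\frac{2n-5}{2n-3}\to1$ as $n\to\infty$. For $0<\alpha\le1$, a $C^{1,\alpha}$ epigraph with a gap at the maximizer of almost every linear function with $v_n<0$ therefore exists in some dimension if and only if $\alpha<1$.

Finally, in $\mathbb R^3$ the bound $1/3$ is optimal, up to the endpoint, when the exceptional direction is fixed as in Theorem 1.

**Theorem 5**

If $n=3$ and $1/3<\alpha\le1$, no $C^{1,\alpha}$ function has the properties stated in Theorem 1.

*Proof.* Repeat the proofs of Lemma 5 and Theorem 2, with $f=0$, for those gap points at which $\kappa^*$ is finite exactly on $\mathbb Re_1$. By Lemma 2 only the rank one case occurs, with $s(p)=0$.

The lines in step (d) are then parallel, so the elementary bound $N\le C/\delta$ replaces Theorem 3. This gives a contradiction as soon as $(1+3\alpha)/2>1$. Hence such gap points are maximizers only for a null set of linear functions. ♦
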